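# Bike-Sharing Systems: Which Functions Are User Dissatisfaction Functions?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Extended User Dissatisfaction Function (EUDF) gives the expected shortage penalty at a single station as a function of its initial numbers of usable and unusable bicycles. We determine, up to limits, the set of all EUDFs of a station with $C$ lockers as the exogenous demand process varies. If unusable bicycles may be returned in an arbitrary pattern, the set consists of the sums of two terms: a convex function of the number of occupied lockers, with slopes between zero and the locker penalty, and an arbitrary nonnegative function that is monotone in each inventory. This yields a distribution-free rule that ranks the collection of unusable bicycles above the removal of usable ones. If no unusable bicycles are returned, the EUDF is known to be M♮-convex. We show that it satisfies a further family of alternating inequalities, which completes the description up to adding an affine function of the number of unusable bicycles. We also give an exact linear programming description of this case with $O(C^2)$ variables and constraints.

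## 1. Introduction

Many planning models for bike-sharing systems see the demand at a station only through a table of expected shortage penalties. Raviv and Kolka (2013) introduced this table, the User Dissatisfaction Function (UDF), and proved that it is convex in the initial inventory. Kaspi, Raviv and Tzur (2017) added a second argument, the number of unusable bicycles that block lockers. They proved that the resulting EUDF is non-decreasing in this argument, and that it is M♮-convex when no unusable bicycles are returned during the period. They noted that convexity can fail otherwise, and argued from a numerical example that collecting unusable bicycles deserves priority.

Freund, Henderson and Shmoys (2022) proved that dissatisfaction is multimodular in the numbers of bicycles and vacant lockers. In two variables this property coincides with M♮-convexity (Moriguchi and Murota 2019). It underlies their algorithms for reallocating lockers, as well as those of Shioura (2022). For deterministic demand and a fixed capacity, Pfrommer et al. (2014) showed that the dependence on the initial inventory is governed by two thresholds.

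These studies give necessary conditions. We ask the converse question: given a table, is there a demand process whose EUDF it is? An answer lists every inequality that a planner may use without knowing the demand. It also tells whether an estimated or interpolated table is consistent with the model. Questions of this kind have been studied for other constructions of M♮-concave functions, see Ostrovsky and Paes Leme (2015) and Husić et al. (2022). To our knowledge, the question has not been asked for dissatisfaction functions.

Call a table *attainable* if it is a limit of EUDFs. We obtain the following results for a single station with exogenous demand.

- **With arbitrary unusable returns**, we characterize the attainable tables exactly (Theorem 1). Apart from monotonicity and elementary bounds, the only restriction is a priority rule. Removing an unusable bicycle in one state saves at least as much as removing a usable bicycle in *any* state with no more occupied lockers.
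- **Without unusable returns**, the attainable tables form the projection of a polyhedron with $O(C^2)$ variables and constraints (Theorem 2). Up to an affine function of the number of unusable bicycles, we also describe them by explicit inequalities (Theorem 3). These include $2^{C-1}-1$ irredundant alternating inequalities, of which only $\binom C2$ belong to M♮-convexity.
- **With time-heterogeneous Poisson demand**, the same two sets are recovered after rescaling large stations and taking closed convex hulls (Theorem 4).

The new inequalities matter at the scale of the station. When $C$ is a multiple of 4, an attainable M♮-convex table can lie at a distance proportional to $C$ from every EUDF without unusable returns.

Section 2 sets up the model. Sections 3 and 4 treat demand with and without unusable returns. Section 5 covers Poisson demand and the separating example, and Section 6 concludes.

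## 2. The EUDF and attainable tables

We use the model of Kaspi et al. (2017). The main notation is collected in Appendix A1.

A station has $C\ge1$ lockers and holds $I$ usable and $B$ unusable bicycles. The set of states is
$$\theta=\{(I,B)\in\mathbb Z^2: I\ge0,\ B\ge0,\ I+B\le C\},$$
and a *table* is a real function on $\theta$. The number of vacant lockers is $V=C-I-B$, and the effective capacity is $c=C-B=I+V$. We also write the state as $\langle I,V\rangle$. A *row* consists of the states with a given $B$.

There are three types of users, shown in Table 1. A user who cannot be served leaves the state unchanged and causes a penalty. The penalties $p,h>0$ are fixed throughout.

**Table 1: Types of users**

| Letter | User | Served if | New state | Penalty if not served |
|---|---|---|---|---|
| $\mathsf r$ | rents a bicycle | $I\ge1$ | $\langle I-1,V+1\rangle$ | $p$ |
| $\mathsf u$ | returns a usable bicycle | $V\ge1$ | $\langle I+1,V-1\rangle$ | $h$ |
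| $\mathsf x$ | returns an unusable bicycle | $V\ge1$ | $\langle I,V-1\rangle$ | $h$ |

A *realization* $R$ is a finite word in these letters, and $F^R(I,B)$ is its total penalty from the initial state $(I,B)$. A *demand process* is a distribution over realizations that has finite expected length and does not depend on the initial state. Its EUDF is $F=\mathbb E\,F^R$.

**Assumption 1** (Kaspi et al. 2017): No realization contains the letter $\mathsf x$.

**Definition 1:** The set $\mathcal F$ of attainable tables is the closure in $\mathbb R^\theta$ of the set of all EUDFs. The set $\mathcal F_0$ is the closure of the set of EUDFs of demand processes that satisfy Assumption 1.

Each set is the closed convex hull of the relevant tables $F^R$. Hence a linear inequality is valid for it exactly when the inequality holds for every relevant realization. A convex set and its closure have the same relative interior. Therefore every table in the relative interior is itself an EUDF, with finitely many realizations.

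For a table $F$ we define, wherever the terms exist,
$$\Delta_IF(I,B)=F(I+1,B)-F(I,B),\qquad \Delta_BF(I,B)=F(I,B+1)-F(I,B),$$
$$K_F(I,B)=\Delta_BF(I,B+1)-\Delta_BF(I+1,B).$$
By the local exchange theorem (Murota 2003, Theorem 6.4), $F$ is M♮-convex on $\theta$ if and only if, for all $I+B\le C-2$,
$$\Delta_IF(I,B)\le\Delta_IF(I,B+1)\le\Delta_IF(I+1,B),\tag{1}$$
$$K_F(I,B)\ge0.\tag{2}$$
These are the three multimodularity inequalities of Freund et al. (2022).

## 3. Attainable tables with unusable returns

In Section 3.1 we derive inequalities that hold for every realization. In Section 3.2 we construct realizations which show that there are no others.

### 3.1. Properties of a realization

Let $S_j$ be the number of returners of both types minus the number of renters among the first $j$ users, with $S_0=0$. Let $M=\max_jS_j$. We compare two copies of the station up to a first shortage, as Kaspi et al. (2017) do.

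**Lemma 1:** The following hold for every realization $R$ and every state $(I,B)=\langle I,V\rangle$.

(a) If $I'\ge I$ and $V'\ge V$, then $F^R\langle I',V'\rangle\le F^R\langle I,V\rangle$.

(b) At least $(M-V)^+$ returners are not served.

(c) If $V\ge1$, then $\Delta_BF^R(I,B)\ge h\,\mathbf 1\{M\ge V\}$.

(d) Let $V\ge1$. If $S$ reaches $-(I+1)$ before $V$, then $\Delta_IF^R(I,B)=-p$. If it reaches neither value, then $\Delta_IF^R(I,B)=0$. If it reaches $V$ first, then $\Delta_IF^R(I,B)\le h$, with equality when $R$ contains no $\mathsf x$.

**Proof:** (a) A user who is served in the smaller state is also served in the larger one. If both or neither serve the user, the difference between the states is unchanged. If only the larger state does, the coordinate that it consumes is zero in the smaller state, and its other coordinate does not decrease. In every case the componentwise order persists.

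(b) The number of accepted returns never exceeds $V$ plus the number of renters so far. Hence at least $S_j-V$ of the first $j$ users are refused returners.

(c) The difference is nonnegative by (a). If $M\ge V$, then by (b) the copy started from $\langle I,V-1\rangle$ refuses some returner. Until the first such user, the copy started from $\langle I,V\rangle$ has the same number of usable bicycles and one more vacant locker. It therefore serves this user. Its state remains componentwise at least as large, so (a) applies to the rest of $R$.

(d) Run copies from $\langle I+1,V-1\rangle$ and $\langle I,V\rangle$. Both serve every user until $S$ leaves $[-I,V-1]$. If $S$ leaves downward, only the second copy pays $p$, and the two states then coincide. If it leaves upward, a returner meets states of the form $\langle i+1,0\rangle$ and $\langle i,1\rangle$. The first copy pays $h$. The second moves to $\langle i+1,0\rangle$ after $\mathsf u$, or to $\langle i,0\rangle$ after $\mathsf x$. In the former case the states coincide, and in the latter we apply (a). ∎

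### 3.2. Characterization

Call a table *monotone* if it is non-increasing in $I$ and non-decreasing in $B$. Call a set $D\subseteq\theta$ monotone if its indicator $\mathbf 1_D$ is monotone. The next lemma shows that a single realization can block the station completely from the initial states of any prescribed monotone set, and from no others.

**Lemma 2:** For every nonempty monotone set $D$ and every $N\ge1$ there is a realization $R$, with at most $C$ letters $\mathsf x$, such that
$$0\le F^R-N(p+h)\mathbf 1_D\le(2C+1)(p+h).$$

**Proof:** Within $\theta$, the set $D$ is closed under the moves $\langle I,V\rangle\to\langle I-1,V+1\rangle$ and $\langle I,V\rangle\to\langle I,V-1\rangle$. It is thus also closed under their composition $\langle I,V\rangle\to\langle I-1,V\rangle$. Let $\rho(V)$ be the number of states of $D$ with $V$ vacant lockers. Then
$$D=\{\langle I,V\rangle:I<\rho(V)\},\qquad \rho(V-1)-\rho(V)\in\{0,1\}\quad(V\ge1).$$
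Put $k=\rho(0)$, and let $L\le C$ be the largest $V$ with $\rho(V)\ge1$. Note that $\rho(L)=1$. We build $R$ in three phases.

*Phase 1* consists of $L$ returners. The $j$-th is $\mathsf u$ if $\rho(j)=\rho(j-1)-1$, and is $\mathsf x$ otherwise. Thus the first $j$ of them bring $k-\rho(j)$ usable bicycles. From $\langle I,V\rangle$, the station accepts the first $\min(V,L)$ of them.

- If $V\le L$, the effective capacity becomes $I+k-\rho(V)$. This is at most $k-1$ exactly when $\langle I,V\rangle\in D$.
- If $V>L$, the initial state is outside $D$, and the effective capacity becomes $I+k-1+V-L\ge k$.

*Phase 2* is $(\mathsf{rx})^{k-1}$. If the effective capacity is positive, there is a vacant locker after a letter $\mathsf r$. Each pair therefore lowers a positive effective capacity by exactly one. After this phase, the effective capacity is zero if and only if the initial state was in $D$.

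*Phase 3* is $(\mathsf{ru})^N$. It costs $N(p+h)$ at effective capacity zero. At a positive effective capacity, only its first renter can be refused.

All penalties other than $N(p+h)\mathbf 1_D$ total at most $Lh+(k-1)(p+h)+p\le(2C+1)(p+h)$. The number of letters $\mathsf x$ is $(L-k+1)+(k-1)=L$. ∎

**Theorem 1:** A table $F$ belongs to $\mathcal F$ if and only if
$$F(I,B)=g(I+B)+H(I,B),\tag{3}$$
where $g$ is convex, $g(0)=0$, the increments of $g$ lie in $[0,h]$, and $H$ is a nonnegative monotone table.

**Proof:** The tables of the form (3) make up the sum of a polytope and a polyhedral cone, which is closed and convex. For necessity it therefore suffices to consider one realization.

Put $g_R(n)=h(M-C+n)^+$, so that $g_R(I+B)=h(M-V)^+$. Its increment from $n=I+B$ to $n+1$ is $h\mathbf 1\{M\ge V\}$. By Lemma 1(b)–(d), the table $F^R(I,B)-g_R(I+B)$ is nonnegative and monotone. Moving the constant $g_R(0)$ into this table gives (3).

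For sufficiency, choose a random $m\in\{0,\dots,C\}$ with
$$\mathbb P(m\ge C-n)=\frac{g(n+1)-g(n)}h,\qquad n=0,\dots,C-1.$$
The realization $\mathsf u^m$ costs $h(m-V)^+$, so this demand process has EUDF $g(I+B)$.

Decompose $H$ by its level sets as $H=\sum_l\lambda_l\mathbf 1_{D_l}$. Here each $D_l$ is nonempty and monotone, $\lambda_l>0$, and $\sum_l\lambda_l=\max H$. Take $N$ with $\varepsilon=\max H/(N(p+h))\le1$. With probability $\lambda_l/(N(p+h))$ use the realization of Lemma 2 for $D_l$, and with the remaining probability $1-\varepsilon$ use $\mathsf u^m$.

The resulting EUDF is $F-\varepsilon g(I+B)+e$, where $0\le e\le\varepsilon(2C+1)(p+h)$. It is within $(2C+1)\max H/N$ of $F$ at every state. Let $N\to\infty$. ∎

To express the theorem through inequalities, define
$$\gamma_n=\max\big(\{0\}\cup\{\Delta_IF(I,B):I+B\le n\}\big),\qquad n=0,\dots,C-1.$$

**Corollary 1:** A table $F$ belongs to $\mathcal F$ if and only if $\gamma_{C-1}\le h$, $\;F(C,0)\ge\sum_n\gamma_n$, and
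$$\Delta_BF(I,B)\ge\gamma_{I+B}\qquad\text{for all }I+B\le C-1.\tag{4}$$

**Proof:** If (3) holds, then $\gamma_n\le g(n+1)-g(n)$, and the three conditions follow. Conversely, put $g(n)=\sum_{j<n}\gamma_j$. The table $F(I,B)-g(I+B)$ is monotone by (4) and the definition of $\gamma$. Its smallest value is at $(C,0)$, where it is nonnegative. ∎

Inequality (4) contains the monotonicity theorem of Kaspi et al. (2017). Its remaining content is the priority rule
$$\Delta_BF(I,B)\ge\Delta_IF(I',B')\qquad\text{whenever }I'+B'\le I+B.$$
Whether the rule applies depends only on the numbers of occupied lockers. An operator observes these numbers even without knowing which bicycles are unusable.

The rule also gives the best possible lower bound on the damage caused by unusable bicycles when only the row $B=0$ is known.

**Corollary 2:** Let $F\in\mathcal F$, and put $\eta_n=\max(\{0\}\cup\{\Delta_IF(j,0):j\le n\})$. Then
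$$F(I,B)\ge F(I,0)+\sum_{n=I}^{I+B-1}\eta_n .$$
The right-hand side is itself a table in $\mathcal F$ with the same row $B=0$.

**Proof:** Sum (4), using $\gamma_n\ge\eta_n$. With $g(n)=\sum_{j<n}\eta_j$, the right-hand side equals $g(I+B)+[F(I,0)-g(I)]$. The bracket is non-increasing in $I$, and it is nonnegative at $I=C$ by Corollary 1. ∎

**Remark:** In the proof of Theorem 1, an unusable bicycle is returned with probability at most $\varepsilon\to0$. Thus the rarity of such returns, without further assumptions on the demand, preserves no convexity. For example, when $C\ge4$, the indicator of $\{I\le1,\ B\ge1\}$ is attainable. It equals 1 at $(1,1)$ and 0 at both $(0,0)$ and $(2,2)$.

## 4. Attainable tables without unusable returns

Assumption 1 holds throughout this section. We first find the generators of $\mathcal F_0$, and then its inequalities.

### 4.1. Decomposition of a realization

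Call user $j$ a *record* if $S_j\notin\{S_0,\dots,S_{j-1}\}$. The letters of the records form the *record word* $\sigma=\sigma_1\cdots\sigma_n$ of the realization.

For any word $\sigma$ of length $n$ over $\{\mathsf r,\mathsf u\}$, put $\sigma_j=*$ for $j>n$. Let $m_c$ and $M_c$ count the letters $\mathsf r$ and $\mathsf u$, respectively, among $\sigma_1,\dots,\sigma_c$. After $c\le n$ records, the values visited by $S$ form the interval $[-m_c,M_c]$.

Let $w(\mathsf r)=p$ and $w(\mathsf u)=h$. Put $\tau_j=w(\sigma_j)$ if $j\le n$ and $\sigma_{j+1}\ne\sigma_j$, and $\tau_j=0$ otherwise. With $c=I+V$, define
$$T_\sigma\langle I,V\rangle=p(m_c-I)^++h(M_c-V)^+,\qquad Z_\sigma=T_\sigma+\sum_{j\ge1}\tau_j(j-c)^+.$$
Note that
$$\Delta_IZ_\sigma=\Delta_IT_\sigma=-p\,\mathbf 1\{I<m_c\}+h\,\mathbf 1\{I\ge c-M_c\}.\tag{5}$$

Within one row, the next lemma gives the two-threshold shape of Pfrommer et al. (2014). Its purpose is to link the rows. The proof uses ordered hunting, a classical device for loss systems (see Cooper 1981). Decompositions by the amplitudes of oscillations are also familiar from rainflow counting (Brokate et al. 1996).

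**Lemma 3:** (a) If $R$ has record word $\sigma$ of length $n$, then
$$F^R=T_\sigma+\sum_{j>c}v_j,\tag{6}$$
where $v_j=0$ for $j>n$, and for $1\le j\le n$ we have $v_j\ge w(\sigma_j)$ and $v_j-v_{j+1}\ge\tau_j$.

(b) For every $\sigma$ there is a realization $R$ with $F^R=Z_\sigma$.

**Proof:** (a) Consider an auxiliary station with lockers $1,\dots,n$. Locker $j$ initially holds a usable bicycle if $\sigma_j=\mathsf r$, and is vacant otherwise. Each user goes to the lowest-numbered locker that can serve her. Let $v_j$ be the total weight $w$ of the users served by locker $j$.

For $c\le n$, lockers $1,\dots,c$ behave as a station started from $\langle m_c,M_c\rangle$. They serve every user before record $c+1$, and they fail to serve that record if it exists. Consequently, the auxiliary station serves all users, and the first user of locker $j$ is record $j$. This gives $v_j\ge w(\sigma_j)$. It also proves (6) at the state $\langle m_c,M_c\rangle$ for $c\le n$. For $c>n$, both sides of (6) vanish at $\langle m_c,c-m_c\rangle$.

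To extend (6) along a row, let $V\ge1$. The interval $[-I,V-1]$ contains $c$ integers. If $S$ leaves it, the first exit is therefore one of the first $c$ records. These records cannot reach both $-(I+1)$ and $V$, because $m_c+M_c\le c$. Thus $S$ first leaves downward exactly when $I<m_c$, and upward exactly when $V\le M_c$. By Lemma 1(d) and (5), the two sides of (6) have the same increments along each row.

It remains to compare $v_j$ and $v_{j+1}$ for $j<n$. The users of any one locker alternate in type. When locker $j+1$ serves a user, locker $j$ has already been used and cannot serve her. The most recent user of locker $j$ is therefore of the same type.

Map each user of locker $j+1$ to that user of locker $j$. The map preserves type and is non-decreasing in time. Consecutive users have different types, so it is injective. Hence $v_j\ge v_{j+1}$. If $\sigma_{j+1}\ne\sigma_j$, the earliest image has type $\sigma_{j+1}$, so the first user of locker $j$ is not an image. In that case $v_j-v_{j+1}\ge w(\sigma_j)$.

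(b) Let the maximal runs of equal letters in $\sigma$ end at positions $j_1<\dots<j_k=n$. Take
$$R=(\sigma_{j_1})^{j_1}(\sigma_{j_2})^{j_2}\cdots(\sigma_{j_k})^{j_k}.$$
With $j_0=0$, the $l$-th block crosses the interval visited so far and then sets $j_l-j_{l-1}$ records. The record word is thus $\sigma$. The $l$-th block uses each of the lockers $1,\dots,j_l$ once, so $v_j-v_{j+1}=\tau_j$ for all $j$. Finally, $\sum_{j>c}v_j=\sum_j(v_j-v_{j+1})(j-c)^+$. ∎

Let $\mathcal Q$ be the cone of nonnegative, non-decreasing, convex functions of $B$ alone. It is generated by the constant 1 and the functions $(j-c)^+$ for $j=1,\dots,C$.

**Theorem 2:** We have
$$\mathcal F_0=\operatorname{conv}\{Z_\sigma:|\sigma|\le C\}+\mathcal Q.$$
This set is the projection of a polyhedron with $O(C^2)$ variables and constraints.

**Proof:** Let $R$ have record word $\sigma$. If $|\sigma|\le C$, then $F^R-Z_\sigma\in\mathcal Q$ by Lemma 3(a). Otherwise let $\sigma'$ be the prefix of length $C$. On $\theta$ we have $T_\sigma=T_{\sigma'}$, and so
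$$F^R-Z_{\sigma'}=\sum_{j<C}(v_j-v_{j+1}-\tau_j)(j-c)^++(v_C-w(\sigma_C))(C-c)+\sum_{j>C}v_j\in\mathcal Q.$$
The set on the right-hand side of the theorem is closed and convex. It therefore contains $\mathcal F_0$.

Conversely, each $Z_\sigma$ is in $\mathcal F_0$ by Lemma 3(b). By (6), the realization $(\mathsf u^j\mathsf r^j)^N$ costs $N(p+h)(j-c)^++O(1)$ as $N\to\infty$. The realization $\mathsf u^N$ costs $Nh+O(1)$. Mixing these into a demand process with probabilities proportional to $1/N$ adds, in the limit, any prescribed element of $\mathcal Q$.

For the last claim, represent $\sigma$ by a path that starts at a source on level 0, visits the nodes $(j,m_j,\sigma_j)$ for $j=1,\dots,|\sigma|$, and ends at a sink. The words of length at most $C$ correspond to the source–sink paths of an acyclic network with $O(C^2)$ arcs.

The arc that leaves level $j$ determines the values of $T_\sigma$ on the row $c=j$ and, for $j\ge1$, the number $\tau_j$. If it enters the sink, it also determines $T_\sigma$ on all rows $c>j$. Hence $Z_\sigma$ is a sum of tables attached to the arcs of its path. The convex hull of the $Z_\sigma$ is thus a linear image of the polytope of unit flows. The cone $\mathcal Q$ requires $C+1$ further nonnegative variables. ∎

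In particular, given bounds on some entries of a table in $\mathcal F_0$, the sharp bounds on any other entry can be found by a linear program of polynomial size.

### 4.2. The alternating inequalities

**Lemma 4:** For every $\sigma$ and every $B\le C-2$, the sequence $K_{Z_\sigma}(\cdot,B)$ is nonnegative and either non-increasing or non-decreasing. With $c=C-B-1$, its values are given in Table 2.

**Table 2: Values of $K_{Z_\sigma}(I,B)$ for $0\le I\le c-1$**

| $\sigma_c$ | $\sigma_{c+1}$ | $K_{Z_\sigma}(I,B)$ |
|---|---|---|
| any | equal to $\sigma_c$ | $0$ |
| $\mathsf r$ | $\mathsf u$ | $(p+h)\mathbf 1\{I\ge m_c\}$ |
| $\mathsf r$ | $*$ | $p\,\mathbf 1\{I\ge m_c\}$ |
| $\mathsf u$ | $\mathsf r$ | $(p+h)\mathbf 1\{I<m_c\}$ |
| $\mathsf u$ | $*$ | $h\,\mathbf 1\{I<m_c\}$ |

**Proof:** With $V'=c-1-I$, the definition of $K$ reads
$$K_F(I,B)=F\langle I,V'\rangle-F\langle I,V'+1\rangle-F\langle I+1,V'\rangle+F\langle I+1,V'+1\rangle.$$
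The four effective capacities are $c-1,c,c,c+1$. Substituting $Z_\sigma$ gives
$$\tau_c+p\,\mathbf 1\{I<m_c\}\big(\mathbf 1\{\sigma_{c+1}=\mathsf r\}-\mathbf 1\{\sigma_c=\mathsf r\}\big)+h\,\mathbf 1\{V'<M_c\}\big(\mathbf 1\{\sigma_{c+1}=\mathsf u\}-\mathbf 1\{\sigma_c=\mathsf u\}\big).$$
This vanishes if $\sigma_c=\sigma_{c+1}$. Otherwise $c\le|\sigma|$, so $m_c+M_c=c$, and $V'<M_c$ is equivalent to $I\ge m_c$. The table follows. ∎

The *alternating inequalities* are
$$K_F(I_1,B)-K_F(I_2,B)+\dots+K_F(I_{2k+1},B)\ge0\tag{7}$$
for all $B\le C-2$, $k\ge0$ and $0\le I_1<\dots<I_{2k+1}\le C-B-2$. Those with $k=0$ are the known inequalities (2). Alternating sums also appear in other polyhedral descriptions, see for example Gröflin and Liebling (1981).

Put $c=C-B-1$. The left-hand side of (7) equals
$$K_F(0,B)+\sum_{i\in J}\big(K_F(i,B)-K_F(i-1,B)\big),\tag{8}$$
where $J$ is the set of $i\ge1$ for which an odd number of the indices $I_l$ are at least $i$. Every $J\subseteq\{1,\dots,c-1\}$ arises from exactly one choice of indices. There are thus $\sum_{c=1}^{C-1}2^{c-1}=2^{C-1}-1$ inequalities. Those of row $B$ together are equivalent to
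$$K_F(0,B)\ge\sum_{i=1}^{c-1}\big(K_F(i-1,B)-K_F(i,B)\big)^+.\tag{9}$$
All of them can therefore be checked with $O(C^2)$ operations.

**Theorem 3:** For a table $F$, the following are equivalent.

(i) There are real constants $\kappa_0,\kappa_1$ such that $F+\kappa_0+\kappa_1B\in\mathcal F_0$.

(ii) $F$ satisfies $-p\le\Delta_IF\le h$, the inequalities (1), and the alternating inequalities (7).

No inequality of (7) is implied by the other conditions in (ii).

**Proof:** (i)⇒(ii). The conditions in (ii) are preserved under convex combinations and under adding a convex function of $B$. By Theorem 2 it suffices to check them for $Z_\sigma$. The bounds on $\Delta_I$ follow from (5). So does (1), because each of the thresholds $m_c$ and $c-M_c$ grows by 0 or 1 when $c$ grows by 1. Finally, an odd alternating sum of a nonnegative sequence that is non-increasing or non-decreasing is nonnegative. Hence Lemma 4 gives (7).

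(ii)⇒(i). We construct a random word $\sigma$ of length $C$ such that $F-\mathbb E Z_\sigma$ is a convex function of $B$ alone.

*Step 1: a flow.* For $0\le c\le C$ define
$$\Phi_c(i)=\frac{\Delta_IF(i,C-c)+p}{p+h}\quad(0\le i<c),$$
with $\Phi_c(i)=0$ for $i<0$ and $\Phi_c(i)=1$ for $i\ge c$. The bounds on $\Delta_IF$ and (1) give $\Phi_{c+1}(i)\le\Phi_c(i)\le\Phi_{c+1}(i+1)$ for all $i$ and all $c<C$. Hence the numbers
$$\alpha_c(i)=\Phi_c(i)-\Phi_{c+1}(i),\qquad\beta_c(i)=\Phi_{c+1}(i)-\Phi_c(i-1)$$
are nonnegative. They vanish unless $0\le i\le c$.

Send flow $\alpha_c(i)$ along an arc $(c,i)\to(c+1,i+1)$ labeled $\mathsf r$, and flow $\beta_c(i)$ along an arc $(c,i)\to(c+1,i)$ labeled $\mathsf u$. The outflow of $(c,i)$, for $c<C$, is $\Phi_c(i)-\Phi_c(i-1)$. Its inflow $\alpha_{c-1}(i-1)+\beta_{c-1}(i)$, for $c>0$, has the same value. We have thus defined a unit flow from $(0,0)$ to level $C$.

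*Step 2: paths with the fewest changes of letter.* At each node $(c,i)$ with $0<c<C$, match incoming to outgoing flow as follows. An amount $\min\{\alpha_{c-1}(i-1),\alpha_c(i)\}$ continues from $\mathsf r$ to $\mathsf r$. An amount $\min\{\beta_{c-1}(i),\beta_c(i)\}$ continues from $\mathsf u$ to $\mathsf u$. The rest changes letter, which is possible by flow conservation.

Start from $(0,0)$ and choose successive arcs in these proportions. The labels form a random word $\sigma$ of length $C$ with
$$\mathbb P(m_c\le i)=\Phi_c(i),\qquad \mathbb P(\sigma_c=\mathsf u,\ \sigma_{c+1}=\mathsf r,\ m_c=i)=\big(\alpha_c(i)-\alpha_{c-1}(i-1)\big)^+.$$
Put $Z=\mathbb EZ_\sigma$, which lies in $\mathcal F_0$. Since $m_c+M_c=c$, equation (5) gives
$$\Delta_IZ(I,C-c)=-p+(p+h)\Phi_c(I)=\Delta_IF(I,C-c).$$
Thus $F-Z=q(B)$ for some function $q$.

*Step 3: the remainder is convex.* Fix $B\le C-2$ and put $c=C-B-1$. If $\sigma_c=\mathsf r$, then $m_c\ge1$. If $\sigma_c=\mathsf u$, then $m_c\le c-1$. Table 2 at $I=0$ therefore yields
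$$K_Z(0,B)=(p+h)\sum_{i=1}^{c-1}\big(\alpha_c(i)-\alpha_{c-1}(i-1)\big)^+.$$
For $1\le i\le c-1$, expanding the definitions gives
$$\begin{aligned}K_F(i-1,B)-K_F(i,B)&=\Delta_IF(i,B+1)-\Delta_IF(i,B)-\Delta_IF(i-1,B+2)+\Delta_IF(i-1,B+1)\\&=(p+h)\big(\alpha_c(i)-\alpha_{c-1}(i-1)\big).\end{aligned}$$
Hence $K_Z(0,B)$ is the right-hand side of (9), and
$$q(B+2)-2q(B+1)+q(B)=K_F(0,B)-K_Z(0,B)\ge0.$$
For sufficiently large $\kappa_0$ and $\kappa_1$ we have $q+\kappa_0+\kappa_1B\in\mathcal Q$. Theorem 2 now gives (i).

The irredundancy claim is proved in Appendix A2. ∎

Inequalities (7) with $k\ge1$ exist exactly when $C\ge4$. This is the capacity from which M♮-convexity and the slope bounds cease to describe $\mathcal F_0$ up to an affine function of $B$.

## 5. Poisson demand and a separating example

EUDFs are usually computed under time-heterogeneous Poisson demand, which might be expected to satisfy additional inequalities. We show that it satisfies no additional linear inequality that holds at all scales. For an integer $t\ge1$ and a table $F$ of a station with $tC$ lockers, define a table on $\theta$ by
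$$F^{[t]}(I,B)=F(tI,tB)/t.$$

**Lemma 5:** If $F$ belongs to $\mathcal F$ (respectively $\mathcal F_0$) for capacity $tC$, then $F^{[t]}$ belongs to $\mathcal F$ (respectively $\mathcal F_0$) for capacity $C$.

**Proof:** For $\mathcal F$, the form (3) is preserved by the rescaling.

For $\mathcal F_0$, it suffices to treat $F=F^R$. Start from $(tI,tB)$ and put $c=C-B$. Let $Y_j$ be $S_j$ minus the usable inventory after user $j$. Then $Y_0=-tI$, and $Y_j$ is the point of $[S_j-tc,S_j]$ nearest to $Y_{j-1}$. The sequence $Y$ rises by one at each locker shortage, falls by one at each bicycle shortage, and is otherwise constant.

Let $\psi(z)=\lfloor(z+U)/t\rfloor$, where $U$ is uniform on $\{0,\dots,t-1\}$. The nonzero steps of $\psi(S_j)$ define a random realization $R'$, which does not depend on $(I,B)$. The map $\psi$ is non-decreasing and satisfies $\psi(z-tc)=\psi(z)-c$. Hence $\psi(Y_j)$ is the point of $[\psi(S_j)-c,\psi(S_j)]$ nearest to $\psi(Y_{j-1})$, and $\psi(Y_0)=-I$.

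It follows that the moves of $\psi(Y)$ are the shortages of $R'$ from $(I,B)$. Each move of $Y$ is a move of $\psi(Y)$ with probability $1/t$. Therefore $\mathbb EF^{R'}=F^{[t]}$. ∎

**Theorem 4:** The set $\mathcal F_0$ is the closed convex hull of the tables $F^{[t]}$, $t\ge1$, where $F$ is the EUDF of a station with $tC$ lockers under independent time-heterogeneous Poisson streams of users $\mathsf r$ and $\mathsf u$. The same holds for $\mathcal F$ if a third stream of users $\mathsf x$, with its own arbitrary rate function, is allowed.

**Proof:** One inclusion is Lemma 5. For the other, fix a realization $R$ of length $k$ and divide the period into $k$ intervals. In interval $j$, only users of the type of the $j$-th letter arrive, and their number $n_j$ is Poisson with mean $t$.

Out of a batch of $n$ renters, $\min(n,I)$ are served, and out of a batch of $n$ returners, $\min(n,V)$ are served. The total penalty is therefore a continuous, piecewise linear, positively homogeneous function $\Psi(I,V,n_1,\dots,n_k)$. It is Lipschitz, and $\mathbb E|n_j/t-1|\le t^{-1/2}$. Hence
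$$F^{[t]}(I,B)=\mathbb E\,\Psi(I,V,n_1/t,\dots,n_k/t)\longrightarrow\Psi(I,V,1,\dots,1)=F^R(I,B).\qquad∎$$

Our last result concerns a simple cost: the largest violation of the three targets $I\ge t$, $V\ge t$ and $B\le t$.

**Corollary 3:** Let $C=4t$ and $\mu=\min(p,h)$. The table
$$G(I,B)=\mu\max\{0,\ t-I,\ t-V,\ B-t\}$$
is M♮-convex, satisfies $-p\le\Delta_IG\le h$, and belongs to $\mathcal F$. Nevertheless, every $F\in\mathcal F_0$ has $\max_\theta|F-G|\ge\mu C/32$.

**Proof:** Put $d_c=\min\{t,(c-2t)^+\}$. Then $\Delta_IG=\mu(\mathbf 1\{I\ge c-d_c\}-\mathbf 1\{I<d_c\})$. Both thresholds grow by 0 or 1 with $c$, which gives the slope bounds and (1). Also,
$$G\langle I+1,V\rangle-G\langle I,V\rangle=-\mu\,\mathbf 1\big\{I<\max\{t,\min\{2t,3t-V\}\}\big\}.$$
This is non-decreasing in $V$, which gives (2).

Take $g(n)=\mu(n-3t)^+$. The table $G-g(I+B)$ equals $\mu(2t-I)^+$ where $V\le t$, and $\mu\max\{0,t-I,B-t\}$ where $V\ge t$. It is nonnegative and monotone, so $G\in\mathcal F$ by Theorem 1.

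For capacity 4, the three-term alternating inequality reads
$$F(0,2)-F(1,2)+F(2,2)+F(1,0)-F(2,0)+F(3,0)\ge F(0,1)+F(3,1).$$
By Lemma 5 it holds for $F^{[t]}$ whenever $F\in\mathcal F_0$. Table 3 shows that $G^{[t]}$ violates it by $\mu$. The inequality has eight coefficients, each $\pm1$. Hence some entry of $F-G$ has absolute value at least $t\mu/8$. ∎

**Table 3: The table $G^{[t]}/\mu$**

| | $I=0$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $B=4$ | 3 | | | | |
| $B=3$ | 2 | 2 | | | |
| $B=2$ | 1 | 1 | 1 | | |
| $B=1$ | 1 | 0 | 0 | 1 | |
| $B=0$ | 1 | 0 | 0 | 0 | 1 |

## 6. Conclusions

We have described the limits of single-station EUDFs, both with and without unusable returns. Without such returns, the EUDF has more structure than M♮-convexity, and membership can be tested by a linear program. With arbitrary unusable returns, the structure reduces to monotonicity, elementary bounds and the priority rule for collection. In both cases, every linear inequality that holds for all realizations follows from our descriptions.

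Two narrower classes are not characterized here. One consists of demand in which returns are unusable independently with a fixed probability, as in the Markov model of Kaspi et al. (2017). The other consists of demand with a small positive bound on the number of unusable returns. The inequalities of Section 3 hold for both classes, but we do not claim that they are complete for either.

## Appendix A1

**Table 4: Main notation**

| Symbol | Meaning |
|---|---|
| $C,\ c$ | Capacity and effective capacity |
| $I,\ B,\ V$ | Usable bicycles, unusable bicycles and vacant lockers |
| $p,\ h$ | Penalties for a bicycle shortage and a locker shortage |
| $F^R$ | Total penalty under realization $R$ |
| $\mathcal F,\ \mathcal F_0$ | Attainable tables, in general and under Assumption 1 |
| $\Delta_I,\ \Delta_B,\ K_F$ | Differences of a table (Section 2) |
| $S_j,\ M$ | Returners minus renters among the first $j$ users, and its maximum |
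| $\sigma,\ m_c,\ M_c$ | Record word, and its counts of $\mathsf r$ and $\mathsf u$ up to position $c$ |
| $Z_\sigma,\ \mathcal Q$ | Generating tables and cone of $\mathcal F_0$ |

## Appendix A2 – Irredundancy in Theorem 3

Fix $B\le C-2$, put $c=C-B-1$, and fix $J\subseteq\{1,\dots,c-1\}$. We construct a table that violates the inequality indexed by $J$ in (8) and satisfies every other condition of (ii).

Start from the table $(I,B')\mapsto\varepsilon(I^2+IB')$ with a small $\varepsilon>0$. It satisfies the slope bounds and (1) strictly, and its $K$ is constant.

Changing the entry $(i,B+2)$ changes $K(i,B)$ by the same amount and affects no other entry of $K(\cdot,B)$. We may therefore perturb row $B+2$ so that $K(i,B)-K(i-1,B)$ equals $-\delta$ for $i\in J$ and $+\delta$ for $i\notin J$. For small $\delta>0$, the slope bounds and (1) still hold.

Adding a function of the number of unusable bicycles leaves $\Delta_I$ unchanged, and can shift each row of $K$ by any prescribed constant. Choose the shifts so that $K(0,B)=(|J|-\tfrac12)\delta$ and all other rows satisfy (9). Expression (8) then equals $-\delta/2$ for $J$, and is at least $\delta/2$ for every other subset. ∎
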